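# PANTR can be as slow as projected gradient: tight iteration bounds for box-constrained quadratic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines the worst-case iteration count of PANTR, the proximal trust-region method of Bodard, Pas and Patrinos, on strongly convex quadratic programs with box constraints, when its subproblems are solved exactly. For every large bound $\kappa$ on the condition number, we give a problem in four variables on which the trust-region constraint never becomes inactive and the convergence factor is $1-O(1/\kappa)$. Our main result is that the usual remedies do not remove the factor $\kappa$. With $n\ge5$ variables and $\kappa$ large relative to $n$, reducing the optimality gap by a factor $\varepsilon\le1/4$ can take $\Omega(\kappa\min\{\log(1/\varepsilon),\,n\log\kappa\})$ iterations. This holds with a strictly complementary solution, even if the radius is reset after every successful step or the full Newton step is tried in every iteration. For the latter variant we prove a matching upper bound.

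## I. Introduction

### A. Background and motivation

PANTR [1] alternates a forward-backward (FB) step with a semismooth Newton step that is confined to a trust region (TR). The analysis in [1] shows that the fixed-point residuals are square summable, and that the step is a Newton step whenever the TR constraint is inactive. Plain FB splitting already has the first property. It is therefore natural to ask whether the TR constraint does become inactive, and how many iterations the exact Hessian is guaranteed to save.

For smooth unconstrained problems, the classical radius update eventually leaves the constraint inactive at a nondegenerate minimizer [2]; other updates are studied in [3]. With bounds, the feasible method of Lin and Moré [4] converges superlinearly without strict complementarity. Nonsmooth methods usually obtain fast local convergence in one of three ways. They assume strict complementarity [5], reset the radius to at least some $\Delta_{\min}>0$ after each successful step [6], [7], or try the full Newton step first [8], [9]. These local results do not say when the fast phase begins.

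Several negative results are related. Cartis, Gould and Toint [10] showed that Newton's method, also with a TR, can be as slow as steepest descent on specially interpolated nonconvex functions. First-order oracle lower bounds hold for constrained nonconvex quadratics [11], but do not apply to a method that knows the Hessian. The classical TR method can fail on nondifferentiable functions [12]. Without globalization, semismooth Newton methods can cycle [13], [14], and their iteration counts can grow under mesh refinement [15]. We are not aware of an earlier lower bound for PANTR, or of one for a safeguarded semismooth TR method on strongly convex quadratic programs (QPs) of fixed dimension.

Our construction uses zigzagging between faces, a phenomenon that goes back to Wolfe [16]; see also [17]. The new ingredient is that the ratio test itself sustains the zigzag, for a whole class of radius updates.

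### B. Contributions

For exact subproblem solutions and sufficiently large $\kappa$, we establish the following:

(*i*) With $n\ge5$ variables, PANTR can need $\Omega(\kappa\min\{\log(1/\varepsilon),n\log\kappa\})$ iterations despite all three remedies above. Up to a factor $\log\kappa$, this holds for every radius update that satisfies three standard conditions (Theorem 1).

(*ii*) For the method as published, the TR constraint can stay active forever on a degenerate QP in four variables, with convergence factor $1-O(1/\kappa)$ (Theorem 2).

(*iii*) The rate in (*ii*) is sharp, and so is the bound in (*i*) when the Newton step is tried in every iteration (Theorem 3).

(*iv*) The residual rate implied by [1, Thm. 2] is optimal already on convex QPs in four variables, and the lower bounds carry over to $\ell_1$-regularization.

### Notation

Norms are Euclidean. The projection on $C$ is $\Pi_C$, and $\delta_C$ is the indicator of $C$. Index sets used as subscripts select subvectors and submatrices.

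## II. Problem statement and preliminaries

Fix $L>0$. The class $\mathcal Q(n,\kappa)$ consists of the problems

$$\operatorname*{minimize}_{x\in\mathbb R^n}\ \varphi(x):=\psi(x)+\delta_C(x),\qquad \psi(x)=\tfrac12\langle x,Hx\rangle+\langle h,x\rangle,$$

where $C=\prod_iC_i$ is a nonempty closed box and $(L/\kappa)I\preceq H\preceq LI$. The step size is $\gamma=\alpha/L$ for a fixed $\alpha\in(0,1)$.

### A. Forward-backward schemes

Write $F(x)=x-\gamma\nabla\psi(x)$, $T_\gamma=\Pi_C\circ F$ and $R_\gamma(x)=(x-T_\gamma(x))/\gamma$. The forward-backward envelope (FBE) is

$$\varphi_\gamma(x)=\psi(x)+\sum_i m_i(x),\qquad m_i(x)=\min_{v\in C_i}\Big\{\nabla_i\psi(x)(v-x_i)+\tfrac1{2\gamma}(v-x_i)^2\Big\}.$$

By [18, Prop. 2.2],

$$\varphi(T_\gamma(x))\le\varphi_\gamma(x)\le\varphi(x)-\tfrac\gamma2\|R_\gamma(x)\|^2.\tag{1}$$

Two properties of $m_i$ are immediate. If $x_i\in C_i$, then

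$$-\tfrac\gamma2\nabla_i\psi(x)^2\le m_i(x)\le0.\tag{2}$$

If $x_i$ lies at distance $V\ge0$ below its lower bound and $\nabla_i\psi(x)\ge0$, then

$$m_i(x)=V\,\nabla_i\psi(x)+V^2/(2\gamma).\tag{3}$$

### B. Trust-region steps

Iteration $k=0,1,\dots$ of PANTR [1, Alg. 1] starts by computing $\hat x_k=T_\gamma(x_k)$. Let $\mathcal J$ contain the indices $i$ for which $F(\hat x_k)_i$ is interior to $C_i$, and let $\mathcal K$ be its complement. The step $d=d_k$ has $d_{\mathcal K}=(T_\gamma(\hat x_k)-\hat x_k)_{\mathcal K}$, and $d_{\mathcal J}$ minimizes

$$q^{\mathcal J}(d_{\mathcal J})=\psi(\hat x_k+d)-\psi\big(\hat x_k+(0,d_{\mathcal K})\big)\quad\text{subject to}\quad\|d_{\mathcal J}\|\le\Delta_k.$$

For quadratic $\psi$, this is exactly the subproblem of [1]. The *Newton step* is the one obtained with $\Delta_k=\infty$. Given $0<\mu_1\le\mu_2<1$ and

$$\rho_k=\frac{\varphi_\gamma(\hat x_k)-\varphi_\gamma(\hat x_k+d)}{-q^{\mathcal J}(d_{\mathcal J})+\|d_{\mathcal K}\|^2/(2\gamma)},$$

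the step is *accepted* if $\rho_k\ge\mu_1$, and then $x_{k+1}=\hat x_k+d_k$. Otherwise $x_{k+1}=\hat x_k$. The denominator is positive unless $\hat x_k$ is the solution $x_\star$, in which case the method stops. We measure progress by

$$e_k=\varphi(\hat x_k)-\varphi(x_\star),\qquad N(\varepsilon)=\inf\{k: e_k\le\varepsilon e_0\}.$$

### C. Radius updates and safeguards

**Definition 1.** Let $0<c_0\le c_1<1$ and $M\in[1,\infty]$. The radii are *admissible* if, for all $k$:

- (R1) $c_0\min\{\Delta_k,\|d_k\|\}\le\Delta_{k+1}\le M\max\{\Delta_k,\|d_k\|\}$;
- (R2) $\Delta_{k+1}\le c_1\|d_k\|$ if $\rho_k<\mu_1$;
- (R3) $\Delta_{k+1}\ge\min\{\Delta_k,\|d_k\|\}$ if $\rho_k\ge\mu_2$.

The update of [1] chooses $c_1\|d_k\|$, $c_2\Delta_k$ or $\max\{c_3\|d_k\|,\Delta_k\}$, in order of increasing $\rho_k$. It is admissible with $M<\infty$. In general, admissible radii may depend on the history and on the problem data in any way.

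We consider two safeguards. The radii are *reset* if $\Delta_{k+1}\ge\Delta_{\min}$ after every accepted step, which $M=\infty$ permits. The method uses *Newton trials* if each iteration first computes the Newton step, takes it if it does not increase $\varphi_\gamma$, and otherwise proceeds as above. Failed trials are not counted as iterations.

We call $\alpha,c_0,c_1,\mu_1,\mu_2$ the *parameters*.

## III. Lower bounds

In the problem constructed below, a variable $u$ of small curvature carries nearly all of the optimality gap. Three more variables zigzag between two faces. Each accepted step overshoots one of their bounds, and the next projection releases the other bound. The FBE penalizes the overshoot quadratically in the radius, while the gain in $u$ is only linear. The ratio test therefore keeps the radius of the order of a gradient step. Only steps very close to the Newton step escape this mechanism, and the remaining variables block those, each on its own range of scales.

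### A. The hard problem

Let $\delta=c_0(1-\mu_2)/4$, and let $\ell$ be the least positive integer with

$$5\min\{M,\kappa\}\,c_1^{\ell/2}<\delta.\tag{4}$$

Then $\ell=O(\log\kappa)$, and $\ell$ is bounded independently of $\kappa$ if $M<\infty$. Multiplying $\psi$ and $L$ by a common factor does not change the iterates, so we may take $L=8\ell$. For a small $\eta>0$, set

$$\gamma=\frac{\alpha}{8\ell},\qquad\omega=\frac{2L}\kappa,\qquad\tau=\eta^{-3},\qquad\beta=\sqrt{\gamma/\tau},\qquad\theta=\kappa^{-1/8}.$$

Note that $\gamma\omega=2\alpha/\kappa$.

We first fix $\eta$ small in terms of the parameters, and then take $\kappa$ large in terms of the parameters, $M$ and $n$. In this section, the constants in $O(\cdot)$ depend on the parameters only, and not on $\eta$. A term $o(1)$ tends to zero as $\kappa\to\infty$, uniformly over the points and iterations considered, and can thus be absorbed in $O(\eta)$.

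Let $m=n-4\ge0$ and $b\ge0$. For $x=(u,y,z_1,z_2,w_1,\dots,w_m)$, put $r=y-\eta z_1+\eta z_2$ and define

$$\begin{aligned}\psi(x)&=\tfrac12r^2+\tfrac\omega2\|x\|^2+(\beta\omega u+b)(z_1+z_2),\\ C&=\{x:\ z_1\ge0,\ z_2\ge0,\ w_j\ge a_j:=\theta^{j+1}\ \ (1\le j\le m)\}.\end{aligned}\tag{5}$$

The eigenvalues of the Hessian lie in $[\omega/2,2]$, so the problem belongs to $\mathcal Q(n,\kappa)$. The gradient is

$$\begin{aligned}\nabla_u\psi&=\omega(u+\beta z_1+\beta z_2),&\nabla_{z_1}\psi&=-\eta r+\omega z_1+\beta\omega u+b,\\ \nabla_y\psi&=r+\omega y,&\nabla_{z_2}\psi&=\eta r+\omega z_2+\beta\omega u+b,\end{aligned}$$

and $\nabla_{w_j}\psi=\omega w_j$. Hence $x_\star=(0,0,0,0,a_1,\dots,a_m)$, and strict complementarity holds if $b>0$.

The reflection $(y,z_1,z_2)\mapsto(-y,z_2,z_1)$ changes the sign of $r$. It preserves the problem and commutes with the algorithm.

To a point with $u>0$ we attach a length $\sigma$ and an energy $E$:

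$$\sigma=\tau\beta\omega u,\qquad E=\sigma^2/\gamma=\tau\omega^2u^2.$$

They satisfy $\beta\omega u=\eta^3\sigma$, $\beta\sigma=\gamma\omega u$ and $\sigma^2\le E$. We call $w_j$ *live* if $w_j>a_j$.

**Definition 2.** A point $x\in C$ is *regular* if

$$u>0,\qquad b\le\theta\beta\omega u,\qquad w_j\le2\theta u\ \text{ for all live }w_j,\tag{6}$$

and, possibly after the reflection,

$$z_2=0,\qquad0\le z_1\le\eta\sigma,\qquad\tfrac14\delta\eta\sigma\le r\le5\eta\sigma.\tag{7}$$

A regular point is *fresh* if $z_1=z_2=0$ and $\frac12\delta\eta\sigma\le|r|\le4\eta\sigma$.

We always orient regular points so that (7) holds. At such a point, every term of $\varphi(x)-\varphi(x_\star)$ other than $\omega u^2/2$ is $O(\sigma^2+m\theta^2\omega u^2)$. Hence

$$\varphi(x)-\varphi(x_\star)=(1+o(1))\,\omega u^2/2.\tag{8}$$

### B. Forward-backward steps

**Lemma 1.** At a regular point $\hat x$, the coordinates $u,y,z_1$ belong to $\mathcal J$ and $z_2$ belongs to $\mathcal K$. The point $x'=T_\gamma(\hat x)$ satisfies

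$$z_2'=0,\quad z_1\le z_1'\le z_1+\gamma\eta r,\quad(1-2\gamma)r\le r'\le r,\quad u'=(1-\gamma\omega)\,u\,\big(1+O(\gamma^2\omega^2)\big).$$

Moreover, up to $2\ell$ consecutive FB steps from a fresh point give regular points, as long as (6) holds.

*Proof.* We have $\nabla_{z_2}\psi>0$ and

$$-\eta r\le\nabla_{z_1}\psi\le\big(-\tfrac14\delta\eta^2+\omega\eta+2\eta^3\big)\sigma<0.$$

This gives the index sets and the claims on $z'$. Next, $r-r'=\gamma(\nabla_y\psi-\eta\nabla_{z_1}\psi)$, and the bracket lies between $0$ and $r+\omega y+\eta^2r\le2r$. The formula for $u'$ follows from $\beta z_1\le\gamma\omega u$.

Now start from a fresh point with values $r^\circ,\sigma^\circ$. Since $4\gamma\ell\le\frac12$, during $2\ell$ steps we have $r\in[r^\circ/2,r^\circ]$, $z_1\le\eta r^\circ/4$ and $(1-o(1))\sigma^\circ\le\sigma\le\sigma^\circ$. These bounds imply (7). ∎

### C. Trust-region steps

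We parametrize steps by their Lagrange multiplier. For $t\in(0,1/\omega]$, put

$$\lambda=1/t-\omega\ge0,\qquad\pi=1-t\omega,\qquad D=t/\tau.$$

Let $d(t)$ have the prescribed part $d_{\mathcal K}$ and satisfy

$$\nabla_{\mathcal J}\psi(\hat x+d)=-\lambda d_{\mathcal J}.\tag{9}$$

Since $H\succ0$, the norm $\|d_{\mathcal J}(t)\|$ increases with $t$. The TR step is $d(t)$ for the largest $t$ with $\|d_{\mathcal J}(t)\|\le\Delta$. The TR constraint is active if $t<1/\omega$, and $d(1/\omega)$ is the Newton step. We will use the identities $t\beta\omega u=D\sigma$ and $t\omega^2u^2=DE$.

**Lemma 2.** Let $\hat x$ be regular, $D\ge\delta$, $d=d(t)$ and $x^+=\hat x+d$.

(i) Both $\|d_{\mathcal J}\|$ and $\|d\|$ equal $(1+O(\eta))\,t\omega u$.

(ii) If $x^+$ violates a bound by $V$, then
$$\varphi_\gamma(\hat x)-\varphi_\gamma(x^+)\le2DE-V^2/(2\gamma).$$
In particular, the step increases the FBE if $\pi^2D>8$.

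(iii) If $D\le32$, the ratio is $\rho=1-D/2+O(\eta)$, and $x'=T_\gamma(x^+)$ satisfies
$$z_1'=z_2'=0,\qquad y'=-\eta\sigma\,(D+O(\eta)),\qquad u'=(1-\gamma\omega)\,\pi u\,\big(1+O(\gamma\omega\cdot t\omega)\big).$$

*Proof.* Write $z=z_1$. By Lemma 1, $z_2^+=0$, and (9) reads

$$u^+=\pi u-t\omega\beta z^+,\qquad y^+=\pi y-tr^+,\qquad z^+=\pi z+t(\eta r^+-\beta\omega u^+-b),$$

with $w_j^+=\pi w_j$ for the coordinates $w_j$ in $\mathcal J$. Since $r^+=y^+-\eta z^+$, we get $(1+t)r^+=\pi y-\eta z^+$. Eliminating $r^+$ and $u^+$ gives

$$\Big(1+\frac{\eta^2t}{1+t}-(t\omega\beta)^2\Big)z^+=\pi\Big(z+\frac{\eta t}{1+t}\,y-D\sigma\Big)-tb.\tag{10}$$

The factor on the left is $1+O(\eta^2)$. By regularity, $y>0$, $z+\eta y\le2\eta\sigma$ and $0\le tb\le\theta D\sigma$. Taking $2\eta<\delta$, we obtain

$$-2D\sigma\le z^+\le0,\qquad u^+\ge0,\qquad r^+\ge0,\qquad|y^+|\le y+\eta|z^+|.\tag{11}$$

*Claim (i).* We have $d_u=-t\omega(u+\beta z^+)$, where $\beta|z^+|\le2\beta^2u$. The components $d_y$ and $d_z$ are $O(D\sigma)=O(\beta)\,t\omega u$.

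A live $w_j$ moves by $t\omega w_j$ if it is in $\mathcal J$, and by at most $\gamma\omega w_j$ otherwise. Since $\gamma\le t$, both are at most $2\theta t\omega u$. The other coordinates do not move. This proves (i).

*The envelope terms.* Let $\mathcal I\supseteq\mathcal J$ consist of $u,y,z_1$ and the live $w_j$. At $\hat x$,

$$\nabla_u\psi=(1+o(1))\omega u,\qquad\nabla_y\psi,\ \nabla_{z_1}\psi=O(\eta\sigma),\qquad0\le\nabla_{w_j}\psi\le2\theta\omega u\ \text{ for live }w_j.\tag{12}$$

Hence $\gamma\|\nabla_{\mathcal I}\psi(\hat x)\|^2=O(\eta^2)E$. The coordinates outside $\mathcal I$ are on their bounds and have positive partial derivatives. By (2) and (3),

$$\varphi_\gamma(\hat x)=\psi(\hat x)+O(\eta^2)E.\tag{13}$$

At $x^+$ there are three kinds of coordinates.

- Those in $\mathcal K$ are on their bounds and have nonnegative partial derivatives, by (11). For them $m_i=0$.
- The feasible ones in $\mathcal J$ contribute $O(\eta^2)E$ in total, by (2). Indeed, $H_{\mathcal{JK}}d_{\mathcal K}=0$, so $\nabla_{\mathcal J}\psi(x^+)=\lambda(H_{\mathcal{JJ}}+\lambda I)^{-1}\nabla_{\mathcal J}\psi(\hat x)$ is no longer than $\nabla_{\mathcal J}\psi(\hat x)$.
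- A coordinate that violates its bound by $V_i>0$ has $d_i<0$. By (9), formula (3) applies to it.

Therefore

$$\varphi_\gamma(x^+)=\psi(x^+)+\sum_{i:\,V_i>0}\Big(\lambda|d_i|V_i+\frac{V_i^2}{2\gamma}\Big)+O(\eta^2)E.\tag{14}$$

*Claim (ii).* By convexity, (12) and the bounds on $d$,

$$\psi(\hat x)-\psi(x^+)\le-\langle\nabla\psi(\hat x),d\rangle=(1+O(\eta))DE.$$

Together with (13) and (14), this gives the inequality. If $\pi^2D>8$, then $D>8$, and (10) yields $(z^+)^2\ge\pi^2D^2\sigma^2/2$. The right-hand side of the inequality is then at most $DE(2-\pi^2D/4)<0$.

*Claim (iii).* Now $t\omega=o(1)$, so (10) gives $z^+=-\sigma(D+O(\eta))$. It follows that $r^+=O(\eta\sigma/\tau)$.

From $\hat x$ to $x^+$, the term $\omega u^2/2$ of $\psi$ decreases by $(1+O(\eta))DE$. The terms containing $y$ or $z$ are $O(\eta^2\sigma^2)$ at both points. The terms $\omega w_j^2/2$ change by $o(E)$, and $\|d_{\mathcal K}\|^2/\gamma=o(E)$. Thus both $\psi(\hat x)-\psi(x^+)$ and the denominator of $\rho$ equal $E(D+O(\eta))$.

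Since $\lambda\le1/t$, the coordinate $z_1$ contributes $E(D^2/2+O(\eta))$ to the sum in (14). A violated bound on $w_j$ contributes $O(\theta^2\tau/\gamma)E$, which is $o(E)$ because $1/\gamma=O(\log\kappa)$. Hence

$$\rho=\frac{D-D^2/2+O(\eta)}{D+O(\eta)}=1-\frac D2+O(\eta).$$

Both $z_1^+$ and $z_2^+$ are nonpositive and have nonnegative partial derivatives, so $z_1'=z_2'=0$. Finally,

$$y'=(1-\gamma\omega)(r^++\eta z^+)-\gamma r^+,\qquad u'=(1-\gamma\omega)u^+-\gamma\omega\beta z^+,$$

and $\beta z^+=O(\gamma\omega u)$. This gives the remaining formulas. ∎

### D. Global behavior

We start from the fresh point with $u=1$, $y=\eta\sigma$, $z_1=z_2=0$ and $w_j=\theta$ for all $j$. We take $\Delta_0=\tau\omega$ if $M<\infty$, and any $\Delta_0\ge1$ if $M=\infty$.

Let $u_k$ be the first coordinate of $\hat x_k$, and let $t_k,\pi_k,D_k$ describe $d_k$. Define $P_0=1-\gamma\omega$ and

$$P_{k+1}=\begin{cases}(1-\gamma\omega)\,\pi_kP_k&\text{if $d_k$ is accepted,}\\(1-\gamma\omega)\,P_k&\text{otherwise.}\end{cases}$$

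We treat two settings together.

- **(A)** $m\ge1$ and $b=\beta\omega\theta^{m+1}$. Newton trials are allowed, and $\bar k$ is the first index with $P_k<2\theta^m$.
- **(B)** $m=0$, $b=0$ and $M<\infty$. There are no Newton trials, and $\bar k=\infty$.

**Lemma 3.** Let the radii be admissible and $k<\bar k$. Then $\hat x_k$ is regular, $\delta\le D_k\le5\min\{M,\kappa\}$, and $d_k$ is accepted only if $D_k<3$. In setting (A), the Newton step increases the FBE, and $u_k=(1+o(1))P_k$.

*Proof.* We prove the following statements by induction on $k<\bar k$.

(a) The point $\hat x_k$ is regular. In setting (A), its coordinates satisfy $w_j=\max\{\theta P_k,a_j\}$ and $u_k=(1+o(1))P_k$.

(b) $\Delta_k\ge2\delta\tau\omega u_k$.

(c) If exactly $i$ consecutive rejections immediately precede iteration $k$, then $D_k\le5\min\{M,\kappa\}\,c_1^{i/2}$.

By Lemma 2(i), statements (a) and (b) imply $D_k\ge\delta$. Then (c) and (4) imply $i<\ell$. We always have $D_k\le1/(\tau\omega)\le\kappa$, so the case $k=0$ follows from Lemmas 1 and 2(i). Assume (a)–(c) up to index $k$.

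*Steps with $D\ge3$ increase the FBE.* For $3\le D\le32$, this follows from Lemma 2(iii). For $D>32$ and $\pi\ge\frac12$, it follows from Lemma 2(ii). These cases cover $d_k$ in setting (B), where $D_k\le5M$ and hence $\pi_k=1-o(1)$.

Two cases remain in setting (A). If $\theta/4\le\pi<\frac12$, then $\pi^2D\ge\theta^2/(32\tau\omega)>8$, and Lemma 2(ii) applies again.

If $\pi<\theta/4$, choose $j\in\{1,\dots,m\}$ with $2\theta^j\le P_k\le2\theta^{j-1}$. Then $w_j=\theta P_k\ge2a_j$, so this coordinate is in $\mathcal J$. Moreover,

$$w_j^+=\pi\theta P_k<\theta^2P_k/4,\qquad a_j\ge\theta^2P_k/2.$$

The bound on $w_j$ is therefore violated by $V\ge\theta^2u_k/8$. For large $\kappa$,

$$\frac{V^2}{2\gamma}\ge\frac{u_k^2}{128\,\gamma\sqrt\kappa}>\frac{4\alpha u_k^2}{\gamma\kappa}=2\omega u_k^2\ge2DE,$$

so Lemma 2(ii) shows that the FBE increases. This case includes the Newton step.

*Statement (a) at $k+1<\bar k$.* An accepted step multiplies the $w_j$ in $\mathcal J$ by $\pi_k$, and an FB step maps $w_j$ to $\max\{(1-\gamma\omega)w_j,a_j\}$. A coordinate $w_j$ in $\mathcal K$ ends at $a_j\ge\theta P_{k+1}$. This proves the formula for $w_j$.

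By Lemmas 1 and 2(iii), $u$ decreases in each iteration, by a factor $1-o(1)$. Summing the relative errors in those lemmas gives

$$|\log(u_{k+1}/P_{k+1})|=O(\gamma\omega)\log(1/P_{k+1}).$$

In setting (A), this is $O(n\log\kappa/\kappa)=o(1)$. Hence $u_{k+1}\ge P_{k+1}/2\ge\theta^m$, which implies (6). In setting (B), (6) only requires $u_{k+1}>0$.

If $d_k$ is accepted, then $\delta\le D_k<3$, and $\hat x_{k+1}$ is fresh by Lemma 2(iii). Otherwise $\hat x_{k+1}$ results from at most $i+2\le2\ell$ FB steps from a fresh point, and it is regular by Lemma 1.

*Statement (b).* If $\rho_k\ge\mu_2$, then $D_k<3$ and the TR constraint is active. So $\Delta_{k+1}\ge\Delta_k$ by (R3). If $\rho_k<\mu_2$, then $D_k\ge1-\mu_2$ by Lemma 2(iii), and (R1) gives

$$\Delta_{k+1}\ge c_0\|(d_k)_{\mathcal J}\|\ge\tfrac12c_0(1-\mu_2)\tau\omega u_k=2\delta\tau\omega u_k.$$

In both cases (b) follows, since $u_{k+1}\le u_k$.

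*Statement (c).* We use Lemma 2(i) at $k$ and at $k+1$. After an acceptance, (R1) gives $D_{k+1}\le3M(1+O(\eta))\le5M$. After a rejection, (R2) gives $D_{k+1}\le(1+O(\eta))c_1D_k\le\sqrt{c_1}\,D_k$. ∎

**Theorem 1** (Lower bound with safeguards). Fix the parameters and $M\in[1,\infty]$. There is $c>0$, and for each $n\ge5$ there is $\kappa_0$, with the following property. For all $\kappa\ge\kappa_0$ and $\Delta_0,\Delta_{\min}>0$, there are a problem in $\mathcal Q(n,\kappa)$ with a strictly complementary solution and a feasible $x_0$ such that, for all admissible radii, with or without Newton trials, and for all $\varepsilon\in[0,\frac14]$:

(i) if $M<\infty$ or the radii are reset, then
$$N(\varepsilon)\ge c\,\kappa\min\{\log(1/\varepsilon),\,n\log\kappa\};$$

(ii) in every case, the same bound holds with $c/\log\kappa$ in place of $c$.

*Proof.* Use setting (A). Scaling $x_0$, $b$, the $a_j$ and all radii by a common factor scales the iterates by that factor. We may therefore assume that $\Delta_0=\tau\omega$ if $M<\infty$, and that $\Delta_0,\Delta_{\min}\ge1$ if $M=\infty$.

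Let $k=\min\{N(\varepsilon),\bar k\}$. If $k<\bar k$, then (8) and Lemma 3 give $P_k^2/2\le e_k/e_0\le\varepsilon$. Otherwise $P_k<2\theta^m$. Hence

$$\log(1/P_k)\ge\min\{\tfrac14\log(1/\varepsilon),\ \tfrac1{80}\,n\log\kappa\}.$$

Let $S$ be the number of accepted steps before iteration $k$. Each of them has $\pi\ge1-3\tau\omega$, so

$$\log(1/P_k)\le2\gamma\omega(k+1)+6\tau\omega S\le\frac{4(k+1)+96\,\tau\ell S}{\kappa}.$$

We have $S\le k$ and $\ell=O(\log\kappa)$, which proves (ii). If $M<\infty$, then $\ell$ is bounded, which proves (i) in that case.

It remains to treat $M=\infty$ with resets. At the start and after each acceptance, the radius is at least $1\ge u$. Lemma 2(i) then gives $D\ge1/(2\tau\omega)\ge\sqrt\kappa$. By (R1), a rejection multiplies $D$ by at least $c_0/2$, and an acceptance requires $D<3$. Every accepted step is thus preceded by at least $\log(\sqrt\kappa/3)/\log(2/c_0)$ consecutive rejections. Hence $\ell S=O(k)$, and (i) follows. ∎

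For $n=5$, problem (5) has only eight possible active sets. Even so, solving it takes $\Omega(\kappa\log\kappa)$ iterations in case (i). Without the safeguards, the slow phase need not end at all.

**Theorem 2** (The TR constraint can stay active forever). Fix the parameters and $M<\infty$. There is $c'>0$ such that, for all sufficiently large $\kappa$ and all $\Delta_0>0$, some problem in $\mathcal Q(4,\kappa)$ and some feasible $x_0$ have the following property. For all admissible radii, without Newton trials, the TR constraint is active in every iteration and

$$e_k\ge\tfrac12(1-c'/\kappa)^k\,e_0\qquad\text{for all }k\ge0.$$

At every $\hat x_k$, the Newton step leads exactly to $x_\star$ and would pass the ratio test.

*Proof.* Use setting (B), scaled as before. By Lemma 3, $t_k\le5M\tau<1/\omega$, so the constraint is active. Lemmas 1–3 give $u_{k+1}\ge(1-4\tau\omega)u_k$. By (8), this yields the bound on $e_k$ with $c'=128\tau\ell$.

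Since $\psi$ has no linear term and $z_2=0$, the Newton step leads to $0=x_\star$. Its ratio is $\varphi_\gamma(\hat x_k)/\psi(\hat x_k)$, which equals $1-o(1)$ by (8) and (13). ∎

## IV. Upper bounds and consequences

The first part of the next theorem is the standard FB rate. The second part makes the local finite termination of Newton's method on piecewise affine equations [19] quantitative. Its counting of scales is in the spirit of Vavasis and Ye [20].

**Theorem 3.** Consider any problem in $\mathcal Q(n,\kappa)$ with $\kappa\ge2$, any $x_0$ and any positive radii. With constants that depend only on $\alpha$:

(i) $e_{k+1}\le e_k/(1+\alpha/\kappa)$, so that $N(\varepsilon)=O(\kappa\log(1/\varepsilon))$ for $0<\varepsilon\le\frac14$;

(ii) with Newton trials, $N(0)=O(n\kappa\log(n\kappa))$.

*Proof.* Let $\mu=L/\kappa$. By (1) and the acceptance tests,

$$\varphi(\hat x_{k+1})\le\varphi_\gamma(x_{k+1})\le\varphi_\gamma(\hat x_k).$$

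Convexity of $\psi$ gives

$$\varphi_\gamma(x)\le\varphi(v)+\|v-x\|^2/(2\gamma)\qquad\text{for all }x,v.\tag{15}$$

Take $x=\hat x_k$ and $v=(\hat x_k+\gamma\mu x_\star)/(1+\gamma\mu)$. Strong convexity of $\varphi$ then yields (i).

For (ii), call *gaps* the at most $2n$ distances from $F(x_\star)_i$ to the finite endpoints of $C_i$. Let $G(s)$ be the largest gap not exceeding $s$, or zero if there is none. Put $s_k=\sqrt{2e_k/\mu}\ge\|\hat x_k-x_\star\|$.

Let $\tilde\Pi$ be the affine map that keeps the coordinates in $\mathcal J$ and sets those in $\mathcal K$ to $T_\gamma(\hat x_k)_{\mathcal K}$. The Newton point $x^{\rm N}$ satisfies $x^{\rm N}=\tilde\Pi(F(x^{\rm N}))$, while $x_\star=\Pi_C(F(x_\star))$. Since $F$ is a contraction with factor $1-\gamma\mu$,

$$\gamma\mu\,\|x^{\rm N}-x_\star\|\le\|\tilde\Pi(F(x_\star))-\Pi_C(F(x_\star))\|.$$

Component $i$ on the right vanishes unless an endpoint of $C_i$ lies between $F(\hat x_k)_i$ and $F(x_\star)_i$. In that case its absolute value is at most the gap of such an endpoint, and this gap is at most $s_k$. The right-hand side is therefore at most $\sqrt n\,G(s_k)$.

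Whether or not the trial succeeds, $\varphi(\hat x_{k+1})\le\varphi_\gamma(x^{\rm N})$. Applying (15) with $v=x_\star$ gives

$$s_{k+1}\le\sqrt n\,(\kappa/\alpha)^{3/2}\,G(s_k).$$

If $G(s_k)=0$, then $\hat x_{k+1}=x_\star$. Otherwise, by (i), another $O(\kappa\log(n\kappa))$ iterations bring $s$ below $G(s_k)$. This can happen at most $2n$ times. ∎

### Worst-case complexity

Fix admissible radii with $M<\infty$, such as those of [1]. Let $n\ge5$, let $\kappa\ge n$ be sufficiently large, and let $0<\varepsilon\le\frac14$. Theorem 2 extends to dimension $n$ by adding decoupled variables that start at their optimum. Theorems 1–3 then determine the worst case of $N(\varepsilon)$ over $\mathcal Q(n,\kappa)$:

| Method | Iterations |
|---|---|
| PANTR | $\Theta(\kappa\log(1/\varepsilon))$ |
| PANTR with Newton trials | $\Theta(\kappa\min\{\log(1/\varepsilon),\,n\log\kappa\})$ |

The lower bounds do not rely on $L$ being a loose estimate. One more decoupled variable of curvature $L$, started at its optimum, leaves the iterates unchanged. It makes $\|H\|=L$, with condition number between $\kappa/2$ and $\kappa$.

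### The fixed-point residual

Summing (1) gives a quantitative form of the square summability in [1, Thm. 2]:

$$\min_{k<K}\|R_\gamma(\hat x_k)\|^2\le\frac{2Le_0}{\alpha K}.$$

On the problem of Theorem 2, (8) gives $\|R_\gamma(\hat x_k)\|^2\ge\omega^2u_k^2\ge2Le_k/\kappa$. For large $K$, the choice $\kappa=2c'K$ therefore yields

$$\min_{k<K}\|R_\gamma(\hat x_k)\|^2\ge\frac{Le_0}{4c'K}.$$

So the upper bound can be improved by at most a constant factor, even on convex QPs in four variables.

### The $\ell_1$-norm

Translate (5) so that all its bounds are zero, and so that $u$ and $y$ are offset by a large positive constant. Replace $\psi+\delta_C$ by $(\psi-\nu\langle\mathbf 1,\cdot\rangle)+\nu\|\cdot\|_1$.

For large $\nu$ and large offsets, the new FB step equals $T_\gamma$ on a bounded set containing the solution, all iterates and all trial points. The residual, the FBE and the index sets determined by the forward step also agree there. Theorems 1 and 2 therefore hold for $\ell_1$-regularized strongly convex quadratics as well.

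## V. Conclusion

On ill-conditioned box-constrained QPs, exact Hessians improve the worst-case rate of PANTR over FB splitting by at most a constant factor. Strict complementarity, radius resets and Newton trials do not remove the linear dependence on $\kappa$. Newton trials do cap the iteration count at order $n\kappa\log\kappa$, and this cap is attained for large $\kappa$.

These are worst-case statements, and the constants were not optimized. The lower bounds assume exact subproblem solutions, as in [1, Alg. 1], and do not cover the truncated conjugate gradient solver of the reference implementation.
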